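\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\R}{\mathbb R}
\newcommand{\bS}{\boldsymbol\Sigma}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vol}{vol}

\title{A critical replica number for analog bipartite spin-glasses\\ at imaginary temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An inequality between spin-glass free energies may be easy for integer replica numbers and yet be lost on the way to zero replicas.

We find exactly where this happens for the analog bipartite spin-glass at imaginary inverse temperature. Its partition function is $Z=\det(I+X^*X)^{-d/2}$, where the coupling matrix $X$ has independent centred Gaussian columns with arbitrary covariances, and $d=1,2,4$ for real, complex or quaternionic entries. We prove that i.i.d.\ couplings minimize $n^{-1}\log\E Z^n$ at fixed total variance, for every size and every value of that variance, if and only if $n\ge 1-1/d$. They are then the only minimizer. The same threshold governs Guerra--Toninelli subadditivity, and joint convexity in any two of the covariances. For real couplings the threshold is $n=0$, so the quenched free energy is just covered: among the real matrices of this class with given size and total variance, the i.i.d.\ one has the largest expected log-determinant and nuclear norm. In particular, among doubly stochastic variance profiles, the flat one, which minimizes $\E\det(X)^2$ by van der Waerden's inequality, maximizes $\E\log\det(X)^2$ for real Gaussian entries.
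\end{abstract}

\noindent\textbf{Keywords:} Spin Glasses, Replica Method, Wishart Matrices, Variance Profiles

\section{Introduction}

Mean-field spin-glasses are studied with two main tools. The replica trick \cite{MPV} evaluates the integer moments $\E Z^n$ of the partition function and continues them to $n=0$. Interpolation compares one system with another at finite size. For the Sherrington--Kirkpatrick model it gives the existence of the thermodynamic limit \cite{GT} and shows that Parisi's solution is a bound \cite{Guerra}, also for fractional moments \cite{Talagrand}. For bipartite models the interpolation remainder is a product of two different overlap fluctuations and has no evident sign \cite{BGG,AC}. The limiting free energies of such non-convex models have recently been identified for centred Ising spins and for spherical spins \cite{CIM,CM}. Our concern here is with exact comparisons at finite size.

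Agliari, Alemanno, Barra and Fachechi \cite{AABF} applied both tools to the \emph{analog} bipartite model, in which spins and couplings are all Gaussian. Under replica symmetry the two computations agree in the thermodynamic limit, and their common value encodes the Marchenko--Pastur law. This model has a further feature. At imaginary inverse temperature, each positive integer moment of $Z$ is visibly log-convex in the covariances of the couplings. For these moments, therefore, spreading the variance evenly lowers the free energy, although the model is bipartite. It is natural to ask \emph{how far towards $n=0$ this finite-size comparison remains true}.

In this paper we answer the question for real, complex and quaternionic couplings, labelled by $d=1,2,4$. The comparison holds for all sizes and all coupling strengths exactly when
\begin{equation}\label{nc}
n\ \ge\ n_c:=1-\frac1d ,
\end{equation}
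so that $n_c=0,\frac12,\frac34$ in the three cases (Theorem \ref{main}). The real quenched model sits on the threshold. Explicitly, let $X$ be a real matrix with independent centred Gaussian columns, and let $\bar X$ have the same size, i.i.d.\ centred Gaussian entries and the same total variance. Then
\begin{equation}\label{real}
\E\log\det(I+tX^TX)\ \le\ \E\log\det(I+t\bar X^T\bar X)\qquad\text{for all } t>0,
\end{equation}
with equality only if $X$ is distributed as $\bar X$. Convexity in all the covariances at once fails, in general, for every $n<1$. What survives down to $n_c$ is convexity in any \emph{two} of them, and this is enough. From \eqref{real} we deduce sharp inequalities for fractional moments, for the Gaussian estimator of the permanent and for Lyapunov exponents.

We close with the nearest results known to us. When all columns share one covariance, \eqref{real} is Telatar's theorem \cite{Telatar}, which follows from the concavity of $\log\det$ and holds over all three fields. That argument does not cover distinct covariances, and indeed complex i.i.d.\ matrices are known not to maximize the expected log-determinant \cite{OO}. Brailovskaya and van Handel \cite{BvH} proved an extremum principle over variance profiles for the integer moments $\E\Tr(X^*X)^p$. They bound the largest variance and the line sums, and their extremizers are block diagonal. Hutn\'ik \cite{HutnikI,HutnikII} proved the conjecture of \cite{BKS} that the normalized mean singular value of a square i.i.d.\ Gaussian matrix increases with the size over $\R$ and decreases over $\mathbb C$ (see also \cite{BD}). Those proofs use exact formulas for Laguerre ensembles, which are not available for general profiles. To our knowledge, neither \eqref{real} in this generality nor the threshold \eqref{nc} has appeared before.

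\section{The inhomogeneous analog bipartite spin-glass}

Let $\F$ be $\R$, $\mathbb C$ or $\mathbb H$, and let $d$ be its real dimension. A \emph{standard} variable in $\F$ has $d$ independent centred Gaussian components of variance $1/d$. A vector or matrix is standard if its entries are independent and standard. A Gaussian vector with covariance $\Sigma\ge0$ is one distributed as $\Sigma^{1/2}g$ with $g$ standard.

The coupling matrix $X=(x_1,\dots,x_P)$ is $N\times P$. Its columns, or \emph{patterns}, are independent Gaussian vectors with covariances $\bS=(\Sigma_1,\dots,\Sigma_P)$. Diagonal covariances give independent couplings with an arbitrary variance profile. The two layers carry independent standard spins $\varphi\in\F^N$ and $z\in\F^P$, and the partition function is
\begin{equation}\label{Z}
Z(X):=\E_{\varphi,z}\,e^{\,\mathrm i\,d\re(\varphi^*Xz)}=\E_z\,e^{-\frac d2|Xz|^2}=\det(I+X^*X)^{-d/2}.
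\end{equation}
For $d=1$ and $X=\tau\xi/\sqrt N$, with $\xi$ standard, this is the partition function of \cite{AABF} at $\beta=\mathrm i\tau$.\footnote{For real $\beta\ne0$ and finite $N$, the spin integral diverges with positive probability. Imaginary $\beta$ corresponds to evaluating the Stieltjes transform of the Wishart matrix on the negative axis, away from the spectrum.}

The free energy with $n\in\R$ replicas is
\begin{equation}
F_n(\bS):=\frac1n\log\E Z(X)^n\quad(n\ne0),\qquad F_0(\bS):=\E\log Z(X).
\end{equation}
Since $Z\le1$ and $1/Z$ is polynomially bounded, $F_n$ is finite and continuous in $n$ and in $\bS$. It is symmetric in the covariances. We write $F_n^{N,P}(\tau)$ for its value in the \emph{homogeneous} model $\Sigma_1=\dots=\Sigma_P=\tau^2I/N$, whose total variance is $\sum_\mu\Tr\Sigma_\mu=\tau^2P$.

The following convention lets us treat the three fields together. A matrix $L$ over $\F$ acts on column vectors as a real matrix $L_\R$, and $(L^*)_\R=L_\R^T$. For square $L$ we put $|\det L|:=|\det L_\R|^{1/d}$. For $H\ge0$ this is the product of the eigenvalues, written $\det H$. The usual real facts then carry over to $\F$. In particular, $|\det|$ is multiplicative, $Z(X)=Z(X^*)$, the Schur complement criterion holds, and $(\det H)^{1/k}$ is concave on positive $k\times k$ matrices (Minkowski's inequality). Also, $Lg$ has covariance $LL^*$ for standard $g$. We shall repeatedly use that an average of log-convex functions is log-convex, by H\"older's inequality.

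\section{Convexity and extremality of the free energy}

\subsection{Integer replicas and their Wishart continuation}\label{s:integer}

Let $n$ be a positive integer, take independent replicas $z^1,\dots,z^n$, and put $W=\sum_j z^j(z^j)^*$. By \eqref{Z},
\begin{equation}\label{wishart}
Z(X)^n=\E_W\exp\Big(-\frac d2\re\Tr(WX^*X)\Big).
\end{equation}
The same identity holds for every real $n>P-1$ if $W$ is given the Wishart density, proportional to $(\det W)^{d(n-P+1)/2-1}e^{-d\Tr W/2}$ on positive definite $P\times P$ matrices. This is the Gamma integral of the cone \cite[Section VII.1]{FK}.

Regard $X$ as a real vector of length $dNP$. Its covariance is $K/d$, where $K=\bigoplus_\mu(\Sigma_\mu)_\R$. The expression $\re\Tr(WX^*X)=\|XW^{1/2}\|_{\rm HS}^2$ is a nonnegative quadratic form in this vector, with matrix $Q_W$, say. Averaging over the couplings gives
\begin{equation}\label{avg}
\E Z^n=\E_W\det\big(I+Q_W^{1/2}KQ_W^{1/2}\big)^{-1/2}.
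\end{equation}
As $K$ is linear in $\bS$ and $\log\det$ is concave, the integrand is log-convex. This proves:

\begin{proposition}\label{p:integer}
If $n$ is a positive integer, or if $n>P-1$, then $F_n$ is jointly convex in $(\Sigma_1,\dots,\Sigma_P)$.
\end{proposition}

For two patterns this covers all $n\ge1$. It cannot be pushed further, because by Gindikin's theorem there is no $2\times2$ Wishart law for $0<n<1$ \cite[Theorem VII.3.1]{FK}.

\subsection{Fewer than one replica: two patterns}\label{s:two}

We now look for a different positive representation of $\E Z^n$ when $P=2$. We first reduce to a $2\times2$ determinant, then compute its moments, and finally show that the result is convex. Let $0<n<1$ and put $s=dn$, so that $\E|g|^{-s}<\infty$ for a standard scalar $g$.

\paragraph{Reduction to a $2\times2$ matrix.}
Let $Y=(x_1,x_2)$ have covariances $\Sigma_1,\Sigma_2$. Take standard matrices $G$ and $\Gamma$, of sizes $2\times2$ and $2\times N$, independent of each other and of $Y$, and set
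\[
T=G+\Gamma Y .
\]
Given $Y$, the two columns of $T^*$ are independent with covariance $I+Y^*Y$, so $T^*$ has the law of $(I+Y^*Y)^{1/2}G$. Hence\footnote{That a Gaussian projection multiplies volumes by an independent factor is classical. It underlies, for instance, Newman's computation of Lyapunov exponents \cite{Newman}.}
\begin{equation}\label{first}
\E|\det T|^{-s}=c\,\E Z(Y)^n,\qquad c:=\E|\det G|^{-s}.
\end{equation}
Given $\Gamma$ instead, the columns of $T$ are independent Gaussian vectors with the positive definite covariances
\begin{equation}\label{AB}
A=I+\Gamma\Sigma_1\Gamma^*,\qquad B=I+\Gamma\Sigma_2\Gamma^* .
\end{equation}

\paragraph{The moments of the determinant.}
For any positive definite $2\times2$ matrices $A,B$, put
\[
\tilde B:=(\Tr B)I-B=(\det B)B^{-1},
\]
and let $a\ge b>0$ be the square roots of the eigenvalues of $A^{1/2}\tilde BA^{1/2}$. Diagonalizing $B^{-1/2}AB^{-1/2}$, we find $L$ with $B=LL^*$ and $A=L\diag(\lambda_1,\lambda_2)L^*$, where $\lambda_1\ge\lambda_2$. Then
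\begin{equation}\label{ab}
a^2=\lambda_1\det B,\qquad b^2=\lambda_2\det B,\qquad ab=\sqrt{\det A\det B}.
\end{equation}
Given $\Gamma$, the first column of $L^{-1}T$ has covariance $\diag(\lambda_1,\lambda_2)$ and the second is standard. Rotate the first column onto the first axis. The second remains standard and the matrix becomes triangular. Therefore, with $g_0,g_1,g_2$ independent and standard,
\begin{equation}\label{law}
|\det T|\ \overset{\rm law}{=}\ |g_0|\sqrt{a^2|g_1|^2+b^2|g_2|^2}\ =\ |g_0|\,\rho\,\sqrt{a^2U+b^2(1-U)} .
\end{equation}
Here $\rho^2=|g_1|^2+|g_2|^2$, and $U=|g_1|^2/\rho^2$ is a ${\rm Beta}(\frac d2,\frac d2)$ variable independent of $\rho$. The case $a=b=1$ shows that $c=\E(|g_0|\rho)^{-s}$, which is finite.

We need two classical identities \cite[Theorem 2.2.1 and (3.1.11)]{AAR}, valid for $0\le r<1$. Euler's integral states that ${}_2F_1(p,q;q+q';r)=\E(1-rV)^{-p}$ if $V\sim{\rm Beta}(q,q')$ with $q,q'>0$. Gauss's quadratic transformation states that
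\[
{}_2F_1\Big(p,q;2q;\frac{4r}{(1+r)^2}\Big)=(1+r)^{2p}\,{}_2F_1\Big(p,\,p-q+\frac12;\,q+\frac12;\,r^2\Big).
\]
Take $r=(a-b)/(a+b)$, so that $1-b^2/a^2=4r/(1+r)^2$ and $a/(1+r)=(a+b)/2$. The two identities give
\begin{equation}\label{gauss}
\begin{split}
\E\big(a^2U+b^2(1-U)\big)^{-s/2}&=a^{-s}\,{}_2F_1\Big(\frac s2,\frac d2;d;1-\frac{b^2}{a^2}\Big)\\
&=\Big(\frac{a+b}2\Big)^{-s}{}_2F_1\Big(\frac s2,\frac{d(n-n_c)}2;\frac{d+1}2;r^2\Big).
\end{split}
\end{equation}
This is where the threshold enters. If $n>n_c$, Euler's integral applies again, now with
\[
V\sim{\rm Beta}\Big(\frac{d(n-n_c)}{2},\ \frac{d(2-n)}2\Big).
\]
If $n=n_c>0$, the last hypergeometric function equals $1$, and we set $V=0$. In both cases \eqref{gauss} equals $\E_V\,m_V(A,B)^{-s}$, where
\begin{equation}\label{m}
m_V(A,B):=\frac12\sqrt{(a+b)^2-V(a-b)^2}.
\end{equation}
Comparing with \eqref{first} and cancelling $c$, we reach the representation
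\begin{equation}\label{rep}
\E Z(Y)^n=\E_{\Gamma,V}\ m_V\big(I+\Gamma\Sigma_1\Gamma^*,\,I+\Gamma\Sigma_2\Gamma^*\big)^{-dn},\qquad n_c\le n<1,\quad n>0,
\end{equation}
with $V$ independent of $\Gamma$.

For $d=1$ we may let $n\downarrow0$. Indeed $1\le\sqrt{ab}\le m_V\le m_0$, and $m_0$ is polynomially bounded in $\Gamma$, so \eqref{rep} gives $F_n=-\E\log m_V+O(n)$. Since $\E V=n/2\to0$, dominated convergence yields
\begin{equation}\label{rep0}
F_0(\Sigma_1,\Sigma_2)=-\E_\Gamma\log m_0\big(I+\Gamma\Sigma_1\Gamma^T,\,I+\Gamma\Sigma_2\Gamma^T\big)\qquad(d=1).
\end{equation}

\paragraph{Concavity of $m_V$.}
We claim that $m_V$ is jointly concave in $(A,B)$ for each $V\in[0,1]$.\footnote{The sum $a+b$ is the root fidelity of $A$ and $\tilde B$ \cite{Uhlmann}, and its square is the capacity of the pair $(A,B)$ \cite{Gurvits}. Concavity statements of this kind are known in much greater generality \cite{Hiai}. We give a direct proof valid over all three fields.} By \eqref{ab}, for $t>0$,
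\[
\det(tA+t^{-1}B)=(t\lambda_1+t^{-1})(t\lambda_2+t^{-1})\det B=t^2\det A+t^{-2}\det B+a^2+b^2 .
\]
Therefore
\begin{equation}\label{cap}
\sigma:=a+b=\min_{t>0}\ \det(tA+t^{-1}B)^{1/2},
\end{equation}
and $t=1$ is a minimizer only if $\det A=\det B$. By Minkowski's inequality $\sigma$ is a minimum of concave functions of $(A,B)$, so it is concave.

Next, for $u\ge0$,
\[
b\ge u\iff\tilde B\ge u^2A^{-1}\iff\begin{pmatrix}A&uI\\ uI&\tilde B\end{pmatrix}\ge0 .
\]
The block matrix is linear in $(A,B,u)$, so $b$ is concave as well. Hence so is
\[
\ell:=(a+b)-\sqrt V(a-b)=(1-\sqrt V)\,\sigma+2\sqrt V\,b .
\]
Finally, $2m_V=\sqrt{\ell(2\sigma-\ell)}$. On the convex region $0<\ell\le\sigma$ this function of $(\sigma,\ell)$ is concave, being the geometric mean of two positive linear functions, and both its partial derivatives are nonnegative. The claim follows by composition.

Since \eqref{AB} is affine in $(\Sigma_1,\Sigma_2)$, formulas \eqref{rep} and \eqref{rep0} show that $F_n(\Sigma_1,\Sigma_2)$ is convex for $n_c\le n<1$. Proposition \ref{p:integer} covers $n\ge1$.

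\paragraph{Strictness.}
Suppose that $\Sigma_1\ne\Sigma_2$, and replace both by their mean. We check that $F_n$ strictly decreases.

Let first $n_c\le n<1$. The replacement turns $A$ and $B$ into $C=(A+B)/2$, and by \eqref{m} and \eqref{cap},
\[
m_V(A,B)\le\frac{a+b}{2}\le(\det C)^{1/2}=m_V(C,C).
\]
The second inequality is strict when $\det A\ne\det B$. Choose a vector $w$ with $w^*\Sigma_1w\ne w^*\Sigma_2w$. Then $\det A\ne\det B$ for the matrix $\Gamma$ with rows $w^*$ and $0$. The same holds on a neighbourhood of this matrix, which has positive probability.

For $n>1$ the matrix $Q_W$ is almost surely invertible, so \eqref{avg} is strictly convex in $(\Sigma_1,\Sigma_2)$. For $n=1$ we have
\[
\E Z=\E_z\det\big(I+|z_1|^2\Sigma_1+|z_2|^2\Sigma_2\big)^{-d/2},
\]
which is strictly convex on the segment from $(\Sigma_1,\Sigma_2)$ to $(\Sigma_2,\Sigma_1)$, because $|z_1|\ne|z_2|$ almost surely. In both cases the two ends of this segment give the same value, so the midpoint gives a smaller one. We have proved:

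\begin{proposition}\label{p:two}
Let $P=2$ and $n\ge n_c$. Then $F_n$ is jointly convex. If $\Sigma_1\ne\Sigma_2$, replacing both by $(\Sigma_1+\Sigma_2)/2$ strictly decreases $F_n$.
\end{proposition}

\subsection{Pairwise interpolation and the extremal model}\label{s:pair}

Let $n\ge n_c$. We move towards the homogeneous model two patterns at a time. For $P\ge2$ put $M=I+\sum_{\mu\ge3}x_\mu x_\mu^*$. Then
\[
Z(X)=(\det M)^{-d/2}\,Z\big(M^{-1/2}(x_1,x_2)\big).
\]
Conditioning on $M$, and writing $\Sigma_\mu^M=M^{-1/2}\Sigma_\mu M^{-1/2}$, we get
\begin{equation}
\begin{split}
e^{nF_n(\bS)}&=\E\Big[(\det M)^{-dn/2}\,e^{nF_n(\Sigma_1^M,\Sigma_2^M)}\Big]\qquad(n>0),\\
F_0(\bS)&=\E\Big[-\tfrac d2\log\det M+F_0(\Sigma_1^M,\Sigma_2^M)\Big].
\end{split}
\end{equation}
The map $\Sigma\mapsto\Sigma^M$ is linear and injective. Thus both conclusions of Proposition \ref{p:two} hold for any two of the $P$ covariances, the others being fixed.

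Now minimize $F_n$ over the compact set of all $\bS$ with $\sum_\mu\Tr\Sigma_\mu=\tau^2P$. At a minimizer all covariances equal one matrix $\Sigma$, since otherwise averaging two of them would lower $F_n$. As $Z$ is invariant under unitary maps of $\F^N$, we may assume that $\Sigma=\diag(v_1,\dots,v_N)$.

We next exchange the two layers. The matrix $X^*$ has the same partition function, and its columns are independent with covariances $v_1I,\dots,v_NI$. If $v_i\ne v_j$, replacing both by their mean strictly lowers $F_n$. The new matrix $X$ still has independent entries and the same total variance, which contradicts minimality. Hence $\Sigma=\tau^2I/N$, and
\begin{equation}\label{ext}
F_n(\bS)\ \ge\ F_n^{N,P}(\tau)\qquad\text{whenever}\quad\sum_\mu\Tr\Sigma_\mu=\tau^2P,
\end{equation}
with equality only for the homogeneous model.

Finally, let $X$ be block diagonal, with two independent homogeneous blocks of sizes $N_1\times P_1$ and $N_2\times P_2$ and the same $\tau>0$. Its partition function factorizes, and its total variance is $\tau^2(P_1+P_2)$. So \eqref{ext} gives an inequality of Guerra--Toninelli type,
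\begin{equation}\label{sub}
F_n^{N_1+N_2,\,P_1+P_2}(\tau)\ \le\ F_n^{N_1,P_1}(\tau)+F_n^{N_2,P_2}(\tau),
\end{equation}
and shows that it is strict.

\subsection{Sharpness of the threshold}\label{s:sharp}

The counterexamples appear at strong coupling. For a square $k\times k$ matrix $X$,
\begin{equation}\label{zeroT}
\tau^{dk}Z(\tau X)=\det(\tau^{-2}I+X^*X)^{-d/2}\ \nearrow\ |\det X|^{-d}\qquad\text{as }\tau\to\infty .
\end{equation}
Powers and logarithms of the left side are integrable at $\tau=1$, so their expectations converge by monotone convergence.

Let $n<1$, and compare $\diag(g_0,g_1)$ with $G/\sqrt2$. In the notation of \eqref{law}, the moduli of their determinants are distributed as $|g_0|\rho\sqrt U$ and $|g_0|\rho/2$. Hence
\begin{equation}\label{Delta}
\lim_{\tau\to\infty}\Big[2F_n^{1,1}(\tau)-F_n^{2,2}(\tau)\Big]=\Delta(n):=\frac1n\log\E(4U)^{-dn/2},
\end{equation}
with $\Delta(0)=-\frac d2\E\log(4U)$. The function $\Delta$ is the logarithm of a power mean of a non-constant variable, so it is strictly increasing. It vanishes at $n_c$. For $d=2,4$ this follows from the duplication formula,
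\[
\E(4U)^{-(d-1)/2}=2^{1-d}\,\frac{\Gamma(\frac12)\Gamma(d)}{\Gamma(\frac d2)\Gamma(\frac{d+1}2)}=1,
\]
and for $d=1$ from $\E\log(4U)=\pi^{-1}\int_0^\pi\log(4\sin^2\theta)\,\mathrm d\theta=0$.\footnote{Equivalently, $4U$ has the law of $|e+\omega|^2$, where $e$ is a unit vector and $\omega$ is uniform on the unit sphere of $\R^{d+1}$. The exponent $dn_c=d-1$ is that of the Newtonian potential in $\R^{d+1}$, which is logarithmic for $d=1$, and $\Delta(n_c)=0$ is Newton's shell theorem.}

Thus, for $n<n_c$ and large $\tau$, we have $2F_n^{1,1}(\tau)<F_n^{2,2}(\tau)$. This violates \eqref{sub} and \eqref{ext}. It also violates convexity at the midpoint between $(\tau^2e_1e_1^*,\tau^2e_2e_2^*)$ and $(\tau^2e_2e_2^*,\tau^2e_1e_1^*)$, where $e_1,e_2$ are the coordinate vectors. Together with Section \ref{s:pair}, this completes the proof of our main result.

\begin{theorem}\label{main}
Fix $d\in\{1,2,4\}$ and $n\in\R$. For the model \eqref{Z} with independent centred Gaussian patterns, the following are equivalent:
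\begin{itemize}
\item[(a)] $n\ge1-1/d$;
\item[(b)] for all $N,P$, the free energy $F_n$ is jointly convex in any two covariances, the others being fixed;
\item[(c)] the extremal inequality \eqref{ext} holds for all $N,P$, all $\tau>0$ and all $\bS$ of total variance $\tau^2P$;
\item[(d)] the subadditivity inequality \eqref{sub} holds for all $N_1,N_2,P_1,P_2\ge1$ and all $\tau>0$.
\end{itemize}
When they hold, the homogeneous model is the only case of equality in \eqref{ext}, and \eqref{sub} is strict.
\end{theorem}

It remains to see why we had to work with pairs. Let $k\ge3$ and $0\le n<1-2/(dk)$. Consider the $k\times k$ matrix $X$ with columns
\[
x_\mu=e_\mu g_\mu+\sqrt\varepsilon\,e_{\mu+1}h_\mu\qquad(e_{k+1}=e_1),
\]
where the scalars $g_\mu,h_\mu$ are independent and standard. The covariances are diagonal and affine in $\varepsilon\ge0$. Subtracting suitable right multiples of $x_1,\dots,x_{k-1}$ from $x_k$ makes the matrix triangular, with last diagonal entry
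\[
g_k\pm\varepsilon^{k/2}\,h_{k-1}g_{k-1}^{-1}\cdots h_1g_1^{-1}\,h_k .
\]
Conditioning on the variables of index less than $k$, we see that $|\det X|$ has the law of $|g_0|(R^2+\varepsilon^kR'^2)^{1/2}$. Here $R=\prod_{\mu<k}|g_\mu|$, $R'=\prod_{\mu<k}|h_\mu|$, and $g_0$ is standard and independent of them.

If $F_n$ were convex along these covariances for every scale $\tau$, then by \eqref{zeroT} so would be the function
\[
\Phi(\varepsilon)=\frac1n\log\E\big(R^2+\varepsilon^kR'^2\big)^{-dn/2},
\]
read as $-\frac d2\E\log(R^2+\varepsilon^kR'^2)$ when $n=0$. Our assumption on $n$ allows us to choose $\theta\in(1/k,1]$ with $dn+2\theta<d$. For $u\ge0$, both $1-(1+u)^{-dn/2}$ and $\log(1+u)$ are at most a constant times $u^\theta$. Taking $u=\varepsilon^kR'^2/R^2$, and using $\E R^{-dn-2\theta}<\infty$, we find
\[
0<\Phi(0)-\Phi(\varepsilon)=O(\varepsilon^{k\theta})=o(\varepsilon)\qquad\text{as }\varepsilon\downarrow0 .
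\]
A convex function with zero right derivative at $0$ cannot fall below its value at $0$. Hence:

\begin{proposition}\label{p:three}
If $k\ge3$ and $0\le n<1-2/(dk)$, then $F_n$ is not jointly convex for $N=P=k$, even on diagonal covariances. In particular, at $n=n_c$ one cannot replace two covariances by three in Theorem \ref{main}(b).
\end{proposition}

\section{Bipartite spin-glasses and extremal random matrices}

Let $\xi$ be a standard $N\times P$ matrix over $\F$, and let $N\to\infty$ with $P=\alpha N$. The Marchenko--Pastur theorem \cite{MP,Forrester} states that the mean eigenvalue distribution of $\xi^*\xi/N$ converges weakly. Apart from a possible atom at zero, the limit has density
\[
\rho_\alpha(\gamma)=\frac{\sqrt{(\gamma_+-\gamma)(\gamma-\gamma_-)}}{2\pi\alpha\gamma}\quad\text{on }[\gamma_-,\gamma_+],\qquad\gamma_\pm=(1\pm\sqrt\alpha)^2 .
\]
In these terms, the replica-symmetric free energy of \cite{AABF} at $\beta=\mathrm i\tau$ is
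\begin{equation}
f(\alpha,\mathrm i\tau)=-\frac\alpha2\int\log(1+\tau^2\gamma)\,\rho_\alpha(\gamma)\,\mathrm d\gamma .
\end{equation}
We first relate Theorem \ref{main} to this formula, and then turn to its consequences for real matrices.

\subsection{The approach to the Marchenko--Pastur value}

Let $n\ge n_c$ and $\tau>0$. The mean eigenvalue of $\xi^*\xi/N$ is $1$ and $\log(1+\tau^2\gamma)=o(\gamma)$ at infinity. So weak convergence gives $N^{-1}F_0^{N,\alpha N}(\tau)\to d\,f(\alpha,\mathrm i\tau)$.

The limit is the same for $F_n$. The function $x\mapsto\frac d2\log(1+x^2)$ is $\frac d2$-Lipschitz and $X$ has at most $N$ nonzero singular values, so $\log Z$ is $\frac d2\sqrt N$-Lipschitz in the Hilbert--Schmidt norm. The real components of $X$ have variance $\tau^2/(dN)$. Recall that $\log\E e^{n(h-\E h)}\le n^2\kappa^2/2$ for a $\kappa$-Lipschitz function $h$ of a real standard vector. With Jensen's inequality, this gives
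\[
0\le F_n^{N,P}(\tau)-F_0^{N,P}(\tau)\le nd\tau^2/8 .
\]

By the strict form of \eqref{sub}, $N^{-1}F_n^{N,P}(\tau)$ strictly decreases when both sizes are doubled. Doubling repeatedly, we conclude that for $n\ge n_c$ and all $\bS$ of total variance $\tau^2P$,
\begin{equation}\label{chain}
\frac1NF_n(\bS)\ \ge\ \frac1NF_n^{N,P}(\tau)\ >\ d\,f(P/N,\mathrm i\tau)\ =\ \inf_{k\ge1}\frac{1}{kN}F_n^{kN,kP}(\tau).
\end{equation}

\subsection{Three sharp inequalities for real Gaussian matrices}

From now on $d=1$. Inequality \eqref{real} is Theorem \ref{main}(c) at $n=0$. By transposition it also holds when $X$ has independent Gaussian rows. Suppose that $P\le N$ and that the total variance is $P$. Letting $t\to\infty$ in \eqref{real}, and applying Gram--Schmidt to the columns of $\bar X$, we obtain
\begin{equation}\label{logdet}
\E\log\det(X^TX)\ \le\ \sum_{j=N-P+1}^{N}\E\log\frac{\chi_j^2}{N}.
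\end{equation}
Here $\chi^2_j$ is a chi-squared variable with $j$ degrees of freedom, and the left side may be $-\infty$. We draw three consequences.

\begin{itemize}
\item \emph{Fractional moments.} By scaling, there are constants $c_p>0$ such that
\[
\gamma^p=c_p\int_0^\infty\log(1+t\gamma)\,\frac{\mathrm dt}{t^{p+1}}\quad(0<p<1),
\]
\[
\gamma^p=c_p\int_0^\infty\big[t\gamma-\log(1+t\gamma)\big]\frac{\mathrm dt}{t^{p+1}}\quad(1<p<2).
\]
Integrate \eqref{real}, and recall that $\E\Tr X^TX=\E\Tr\bar X^T\bar X$. This gives
\begin{equation}
\E\Tr(X^TX)^p\ \le\ \E\Tr(\bar X^T\bar X)^p\qquad(0<p<1),
\end{equation}
and the reverse inequality for $1<p<2$. Both are strict unless $X$ is distributed as $\bar X$. The case $p=\frac12$ is the expected nuclear norm.

\item \emph{Van der Waerden's inequality is reversed under the logarithm.} Let $S$ be a nonnegative $N\times N$ matrix, and let $X$ have independent centred Gaussian entries of variances $S_{i\mu}$. Then $\E\det(X)^2=\per S$. If $S$ is doubly stochastic, the theorem of Egorychev and Falikman \cite{Egorychev,Falikman} and inequality \eqref{logdet} give, respectively,
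\begin{equation}\label{vdw}
\log\E\det(X)^2\ \ge\ \sum_{j=1}^N\log\frac jN,\qquad\quad \E\log\det(X)^2\ \le\ \sum_{j=1}^N\E\log\frac{\chi_j^2}N .
\end{equation}
The flat matrix $S_{i\mu}=1/N$ attains both bounds.

Now let $S$ be any nonnegative matrix with $\per S>0$. Setting to zero the entries that lie on no positive diagonal changes neither $\per S$ nor $\det X$. What remains becomes doubly stochastic after a positive rescaling of rows and columns \cite{SK}. The difference of the two left sides in \eqref{vdw} is invariant under this rescaling. Therefore
\begin{equation}\label{bias}
\log\per S-\E\log\det(X)^2\ \ge\ \sum_{j=1}^N\Big[\log\frac j2-\psi\Big(\frac j2\Big)\Big]\ >\ \sum_{j=1}^N\frac1j ,
\end{equation}
where $\psi$ is the digamma function and we used $\log x-\psi(x)>1/(2x)$. The variable $\det(X)^2$ is Barvinok's estimator of the permanent, whose error is bounded from above in \cite{Barvinok,RZ}. By \eqref{bias}, its logarithmic bias is smallest on the all-ones matrix.

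\item \emph{Lyapunov exponents.} Let $X$ be $N\times N$, with independent centred Gaussian rows and $\E X^TX=I$. Any doubly stochastic variance profile is an example. Let $\Pi_m=X_m\cdots X_1$ be a product of independent copies of $X$, with singular values $s_1\ge\dots\ge s_N$. The sum of the first $k$ Lyapunov exponents is $\Lambda_k=\lim_m m^{-1}\E\log(s_1\cdots s_k)$, possibly $-\infty$.

Write $\vol L=\det(L^TL)^{1/2}$, and let $O$ be $N\times k$ with orthonormal columns. The matrix $XO$ has independent Gaussian rows and total variance $k$, so \eqref{logdet} bounds $2\,\E\log\vol(XO)$. By QR factorization, $\vol(\Pi_mO)=\vol(X_mO')\vol(\Pi_{m-1}O)$, where $O'$ has orthonormal columns and is independent of $X_m$. Thus $2\,\E\log\vol(\Pi_mO)$ is at most $m$ times the same bound.

On the other hand, $\vol(\Pi_mO)\ge s_1\cdots s_k\,|\det(O_0^TO)|$, where $O_0$ consists of the first $k$ right singular vectors of $\Pi_m$. Take $O$ uniformly random and independent of $\Pi_m$. Then $\E\log|\det(O_0^TO)|$ is a finite constant independent of $m$, and we conclude that
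\begin{equation}
\Lambda_k\ \le\ \frac12\sum_{j=N-k+1}^N\E\log\frac{\chi_j^2}N\qquad(1\le k\le N).
\end{equation}
The right side is Newman's value for i.i.d.\ entries \cite{Newman}, so every one of these bounds is attained.
\end{itemize}

\section{Conclusions}

In the analog bipartite spin-glass at imaginary temperature, one can say exactly how far a finite-size inequality for integer replicas extends. Extremality of the homogeneous model, subadditivity and pairwise convexity hold, for all sizes and coupling strengths, if and only if $n\ge1-1/d$. Continuing them from the integers to $n=0$ therefore gives a true statement for real couplings and a false one for complex or quaternionic couplings. The three limiting free energies agree up to the factor $d$, so the Marchenko--Pastur law does not detect this difference.

We have not determined the full range of $n$ in which $F_n$ is jointly convex in $k\ge3$ patterns. For $P=k$, Proposition \ref{p:integer} gives convexity at the positive integers and for $n>k-1$, while Proposition \ref{p:three} excludes it for $0\le n<1-2/(dk)$. The last expression reduces to the true threshold $n_c$ at $k=2$. Whether it is the threshold for larger $k$ remains open.

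\end{document}
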